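# Exact Tolerance Conditions for Spectral Fletcher-Reeves Methods in Nonsmooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's spectral-type conjugate gradient method minimizes the Moreau-Yosida regularization of a convex function, using proximal points computed to within tolerances $\varepsilon_k$. It is known that a subsequence of the gradients tends to zero if $\sum\sqrt{\varepsilon_k}<\infty$. We determine which decreasing tolerance sequences guarantee convergence, in the worst case over all finite convex functions with a nonempty bounded solution set and all proximal approximations within tolerance. Subsequential convergence is guaranteed if and only if $\varepsilon_k\to0$. Convergence of the whole sequence of function values to the minimum is guaranteed if and only if $k\varepsilon_k\to0$. The second threshold comes from the particular direction used: with the same line search, the exact condition is $\varepsilon_k\to0$ for steepest descent and $\sum\varepsilon_k<\infty$ for the modified Fletcher-Reeves direction.

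**Key words.** nonsmooth convex minimization, spectral conjugate gradient method, Moreau-Yosida regularization, inexact proximal point, nonsummable errors

## 1 Introduction

We consider the problem

$$\min_{x\in R^n} f(x),\tag{1.1}$$

where $f:R^n\to R$ is convex and possibly nondifferentiable. For a fixed $\lambda>0$, the Moreau-Yosida regularization

$$F(x)=\min_{z\in R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}\tag{1.2}$$

is smooth and has the same minimizers as $f$. A method that works with $F$ must solve the subproblem in (1.2) approximately, say to within $\varepsilon_k$ at iteration $k$. The tolerances therefore govern its cost.

Li [8] applied to $F$ the spectral-type Fletcher-Reeves direction (SVFR) of Lu et al. [10], with an Armijo-type line search relaxed by $\varepsilon_k$. The result of [8] is that $\liminf\|\nabla F(x^k)\|=0$ if a level set is bounded and $\sum\sqrt{\varepsilon_k}<\infty$. This condition corresponds to the summable errors of Rockafellar [12], and it forces $\varepsilon_k=o(k^{-2})$. The modified Fletcher-Reeves direction (MFR) of Zhang, Zhou and Li [15] is adapted to (1.2) in [9].

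Weaker requirements are known for other methods. Zaslavski [14] treats the proximal point method with nonsummable errors. Khanh, Mordukhovich and Tran [7] tie the tolerance of a gradient method to the computed gradient. The conjugate gradient methods of Yuan, Wei and Li [13] and of Jauny and Kumar [6] are designed so that the direction is bounded by a multiple of the computed gradient; in [6] it is assumed that $\varepsilon_k\downarrow0$ and $\varepsilon_k=o(\|d^k\|^2)$. The SVFR and MFR directions have no such bound. They can become almost orthogonal to the gradient, as Powell [11] observed for the Fletcher-Reeves method. We know of no necessary and sufficient tolerance condition for either of them.

SVFR differs from MFR in two details. Its conjugate parameter is multiplied by the absolute cosine of the angle between consecutive gradients, and its spectral parameter contains an absolute value. We ask how much inexactness the method can bear, and whether these details affect the answer. For the line search of [8] and problems with a nonempty bounded solution set, the worst-case answer is as follows.

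| Direction | $F(x^k)\to\min f$ is guaranteed if and only if |
|---|---|
| steepest descent | $\varepsilon_k\to0$ |
| SVFR | $k\varepsilon_k\to0$ |
| MFR | $\sum\varepsilon_k<\infty$ |

The second row is the main result, and the first is included for comparison. We also show that the original conclusion of [8] needs only $\varepsilon_k\to0$. Thus tolerances of order $1/(k\log k)$ are sufficient for SVFR but not for MFR. With tolerances of order $1/k$, SVFR can approach the solution set and climb back to a fixed height infinitely often.

Informally, the threshold arises as follows. A direction almost orthogonal to the gradient can be an ascent direction for $F$ if its computed slope is $O(\sqrt\varepsilon)$. Each step then has length about $\sqrt\varepsilon$ and gains about $\varepsilon$, so a climb takes $1/\varepsilon$ steps. In a bounded set, such a path must turn by about $\sqrt\varepsilon$ per step. Under SVFR every turn raises the computed slope by roughly the cube of the turning angle. The total is of order $\varepsilon^{-1}\varepsilon^{3/2}=\sqrt\varepsilon$, which is just affordable, provided that the tolerance keeps its size for $1/\varepsilon$ iterations.

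Section 2 collects facts about $F$. Section 3 states the algorithm and estimates its directions and steps. Sufficiency of the conditions is proved in Section 4 and necessity in Section 5. Section 6 closes with some remarks.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm.

## 2 Preliminaries

Let $p(x)$ be the minimizer in (1.2), let $f^*=\inf f$, and let $X^*$ be the solution set of (1.1). The following facts can be found in [5].

**Properties**

1. $F$ is convex and differentiable. Its gradient $g(x)=(x-p(x))/\lambda$ is Lipschitz continuous with modulus $1/\lambda$.
2. $\inf F=f^*$, and $X^*$ is the set of minimizers of $F$. If $X^*$ is nonempty and bounded, then all level sets of $F$ are bounded.

As in Fukushima and Qi [4], an approximate proximal point is any $p^a(x,\varepsilon)$ such that

$$F^a(x,\varepsilon):=f(p^a(x,\varepsilon))+\frac1{2\lambda}\|p^a(x,\varepsilon)-x\|^2\le F(x)+\varepsilon .$$

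Put $g^a(x,\varepsilon)=(x-p^a(x,\varepsilon))/\lambda$. The objective in (1.2) is strongly convex with modulus $1/\lambda$, so

$$\frac\lambda2\|g^a(x,\varepsilon)-g(x)\|^2\le F^a(x,\varepsilon)-F(x)\le\varepsilon.\tag{2.1}$$

**Proposition 2.1** *Let $X^*$ be nonempty and bounded, $x^*\in X^*$ and $\Delta>0$. Choose $D>0$ such that $\|x-x^*\|\le D$ whenever $F(x)\le f^*+3\Delta$. Then $\|g(x)\|\ge\Delta/D$ whenever $F(x)\ge f^*+\Delta$.*

**Proof.** The segment from $x^*$ to $x$ contains a point $y$ with $F(y)=f^*+\Delta$. By convexity, $\|g(x)\|\ge(F(x)-f^*)/\|x-x^*\|\ge\Delta/\|y-x^*\|$. □

For such $X^*$, the statements $F(x^k)\to f^*$, $g(x^k)\to0$ and $\operatorname{dist}(x^k,X^*)\to0$ are therefore equivalent. They imply $f(x^k)\to f^*$.

## 3 Algorithm Description and Basic Estimates

Write $G_k=g^a(x^k,\varepsilon_k)$, $g_k=g(x^k)$ and $F_k=F(x^k)$. The directions are

$$d^0=-G_0,\qquad d^k=-\theta_kG_k+\beta_kd^{k-1}\quad(k\ge1).\tag{3.1}$$

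Let $c_k=|\langle G_k,G_{k-1}\rangle|/(\|G_k\|\|G_{k-1}\|)$. We compare three choices of the coefficients:

$$\begin{aligned}
\text{SVFR:}&\quad\theta_k=\frac{|\langle d^{k-1},G_k\rangle|-\langle d^{k-1},G_{k-1}\rangle}{\|G_{k-1}\|^2},&&\beta_k=c_k\frac{\|G_k\|^2}{\|G_{k-1}\|^2};\\
\text{MFR:}&\quad\theta_k=\frac{\langle d^{k-1},G_k\rangle-\langle d^{k-1},G_{k-1}\rangle}{\|G_{k-1}\|^2},&&\beta_k=\frac{\|G_k\|^2}{\|G_{k-1}\|^2};\\
\text{SD:}&\quad\theta_k=1,&&\beta_k=0.
\end{aligned}$$

**Algorithm 1**

**Step 0** Fix $\sigma_1,\rho\in(0,1)$, $\sigma_2>0$, $x^0\in R^n$ and a strictly decreasing positive sequence $\{\varepsilon_k\}$. Set $k=0$.

**Step 1** Form $d^k$ by (3.1).

**Step 2** Take the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ for which

$$F^a(x^k+\alpha_kd^k,\varepsilon_{k+1})\le F^a(x^k,\varepsilon_k)+\sigma_1\alpha_k\langle G_k,d^k\rangle-\sigma_2\alpha_k^2\|d^k\|^2+\varepsilon_k.\tag{3.2}$$

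Put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ by one, and return to Step 1.

With the SVFR coefficients this is the algorithm of [8]. Since the formulas divide by $\|G_{k-1}\|$, a *run* means an infinite run with $G_k\ne0$ for all $k$. The *parameters* are $\lambda,\sigma_1,\sigma_2,\rho$.

We use the notation

$$w_k=\frac{G_k}{\|G_k\|},\qquad u_k=\frac{d^k}{\|d^k\|},\qquad m_k=-\langle G_k,u_k\rangle,\qquad\ell_k=\|x^{k+1}-x^k\|,$$

$$t_k=\langle w_k,u_{k-1}\rangle,\qquad v_k=u_{k-1}-t_kw_k .$$

Thus $m_k$ is the computed rate of descent along $u_k$, and $\|v_k\|=\sqrt{1-t_k^2}$. Lemma 3.1 shows that $m_k>0$. We may therefore define $\eta_k\in(0,\pi/2]$ and $z_k\in(0,\infty]$ by

$$m_k=\|G_k\|\sin\eta_k,\qquad z_k=\|G_k\|\tan\eta_k .$$

**Lemma 3.1** *For all three rules, $\langle G_k,d^k\rangle\le-\|G_k\|^2$. For SVFR and MFR and $k\ge1$, the vector $d^k$ is a positive multiple of $-P_kw_k+Q_kv_k$, so that*

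$$\tan\eta_k=\frac{P_k}{Q_k\sqrt{1-t_k^2}},\qquad
(P_k,Q_k)=\begin{cases}\big(m_{k-1}+\|G_k\|(|t_k|-c_kt_k),\ c_k\|G_k\|\big)&\text{(SVFR)},\\ \big(m_{k-1},\ \|G_k\|\big)&\text{(MFR)}.\end{cases}\tag{3.3}$$

*For these two rules, with $q_k=\|G_k\|/\|G_{k-1}\|$,*

$$z_k\ge m_{k-1},\qquad m_k^{-2}=z_k^{-2}+\|G_k\|^{-2},\tag{3.4}$$

$$\|u_k-u_{k-1}\|\le2(\sin\eta_k+|t_k|),\qquad\|d^k\|\le(q_k+2q_k^2)\|d^{k-1}\|.\tag{3.5}$$

**Proof.** The case SD is trivial. For the other rules, substitute $u_{k-1}=t_kw_k+v_k$ in (3.1) to get

$$d^k=\frac{\|d^{k-1}\|\,\|G_k\|}{\|G_{k-1}\|^2}\,(-P_kw_k+Q_kv_k).$$

Since $P_k\ge m_{k-1}$, the ratio $-\langle G_k,d^k\rangle/\|G_k\|^2$ is nondecreasing, and it equals $1$ at $k=0$. This proves the descent inequality and (3.3). Then (3.4) follows from $P_k\ge m_{k-1}$, $Q_k\le\|G_k\|$ and the definitions.

The first bound in (3.5) is trivial if $v_k=0$. Otherwise $u_k=-\sin\eta_k\,w_k+\cos\eta_k\,v_k/\|v_k\|$, and hence

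$$\|u_k-u_{k-1}\|\le|\sin\eta_k+t_k|+\Big|\cos\eta_k-\sqrt{1-t_k^2}\Big|\le2(\sin\eta_k+|t_k|).$$

The second bound follows from $|\theta_k|\|G_k\|\le(q_k+q_k^2)\|d^{k-1}\|$ and $0\le\beta_k\le q_k^2$. □

The next lemma contains the cubic term that distinguishes SVFR from MFR.

**Lemma 3.2** *Consider SVFR, and suppose that the angle $\delta$ between $G_{k-1}$ and $G_k$ is at most $\pi/2$.*

*(a) If $\eta_{k-1},\eta_k\le\pi/6$, then $z_k\ge z_{k-1}+\frac12\|G_k\||t_k|^3$.*

*(b) If $\delta\le\eta_{k-1}$, then $\tan\eta_k\ge2\tan(\eta_{k-1}-\delta)$.*

**Proof.** Write $\eta=\eta_{k-1}$, $t=t_k$ and $c=c_k=\langle w_k,w_{k-1}\rangle$.

(a) Splitting $w_k$ and $w_{k-1}$ into components along and orthogonal to $u_{k-1}$ gives

$$c\le-t\sin\eta+\sqrt{1-t^2}\cos\eta .$$

By (3.3) and $m_{k-1}=z_{k-1}\cos\eta$,

$$cz_k\ge z_{k-1}\cos\eta+\|G_k\|(|t|-ct).$$

If $t\ge0$, then $c\le\cos\eta$ and $1-c\ge t^2/2$. Hence $(z_k-z_{k-1})\cos\eta\ge\|G_k\|t^3/2$.

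If $t<0$, then $c\le\cos\eta+|t|\sin\eta$. Since $z_k\le\|G_k\|$ and $\sin\eta\le1/2$,

$$(z_k-z_{k-1})\cos\eta\ge|t|\,(\|G_k\|-z_k\sin\eta)\ge\|G_k\||t|/2 .$$

Either inequality implies (a).

(b) The angle between $-w_k$ and $u_{k-1}$ is at most $\pi/2-\eta+\delta$, so $-t\ge\sin(\eta-\delta)\ge0$. By (3.3),

$$\tan\eta_k\ge\frac{(1+c)|t|}{c\sqrt{1-t^2}}\ge2\tan(\eta-\delta).\qquad\square$$

**Proposition 3.3** *Step 2 terminates for each of the three rules. There are constants $C_1,C_2,C_3>0$, depending only on the parameters, such that*

$$C_1m_k\le\ell_k\le C_2(m_k+\sqrt{\varepsilon_k}),\tag{3.6}$$

$$F^a(x^{k+1},\varepsilon_{k+1})\le F^a(x^k,\varepsilon_k)+\varepsilon_k-\sigma_1C_1m_k^2,\qquad F_{k+1}\le F_k+2\varepsilon_k-\sigma_1C_1m_k^2,\tag{3.7}$$

$$F_{k+1}>F_k\quad\Longrightarrow\quad m_k\le C_3\sqrt{\varepsilon_k}\ \text{ and }\ F_{k+1}-F_k\le C_3\ell_k\sqrt{\varepsilon_k}.\tag{3.8}$$

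*If $F^a(y,\varepsilon_{k+1})-F(y)\le\varepsilon_k/2$ at every trial point $y$ of iteration $k$, then also*

$$\ell_k\ge\min\Big\{\|G_k\|,\ \rho\sqrt{\varepsilon_k/(2\sigma_2+2/\lambda)}\Big\}.\tag{3.9}$$

**Proof.** For $y=x^k+\ell u_k$ with $\ell>0$, Property 1 gives

$$F(y)\le F_k-\ell m_k+\ell\|G_k-g_k\|+\frac{\ell^2}{2\lambda}\le F^a(x^k,\varepsilon_k)-\ell m_k+\frac{\ell^2}\lambda.\tag{3.10}$$

The second inequality uses $\ell s\le\lambda s^2/2+\ell^2/(2\lambda)$ and (2.1). Thus the trial point $y$ is accepted whenever

$$(\sigma_2+1/\lambda)\ell^2\le(1-\sigma_1)\ell m_k+\varepsilon_k-\big(F^a(y,\varepsilon_{k+1})-F(y)\big).$$

The last bracket is less than $\varepsilon_k$, so the search terminates. Either $\ell_k=\|d^k\|\ge\|G_k\|\ge m_k$, or the length $\ell_k/\rho$ was rejected. This proves the lower bounds in (3.6) and (3.9).

From (3.2) and (2.1),

$$F_{k+1}\le F_k+2\varepsilon_k-\sigma_1\ell_km_k-\sigma_2\ell_k^2.\tag{3.11}$$

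The inequalities (3.7) follow from (3.2), (3.11) and $\ell_k\ge C_1m_k$. By convexity, $F_{k+1}\ge F_k-\ell_k(m_k+\sqrt{2\varepsilon_k/\lambda})$. Together with (3.11), this yields

$$\sigma_2\ell_k^2\le\ell_k\big(m_k+\sqrt{2\varepsilon_k/\lambda}\big)+2\varepsilon_k,$$

which gives the upper bound in (3.6).

Finally, if $F_{k+1}>F_k$, then (3.11) gives $\sigma_1C_1m_k^2+\sigma_2\ell_k^2<2\varepsilon_k$. Now (3.8) follows from the first inequality in (3.10) and (2.1). □

## 4 Global Convergence

Except in Lemma 4.1 and Theorem 4.2, we assume the following.

**Assumption A** The solution set $X^*$ is nonempty and bounded.

This follows from the level set assumption in [8].

**Lemma 4.1** *For each $\gamma>0$ there is $\mu>0$, depending only on $\gamma$ and the parameters, with the following property. If an SVFR run has $\|G_{k-1}\|,\|G_k\|\ge\gamma$, $\varepsilon_{k-1}\le\mu^2$ and $z_k\le\mu$, then*

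$$z_{k-1}+\frac\gamma2|t_k|^3\le z_k .$$

**Proof.** Choose $\mu\le\gamma/2$ such that $2C_2\mu/\lambda+2\mu\sqrt{2/\lambda}\le\gamma$. By (3.4), both $m_{k-1}$ and $m_k$ are at most $z_k\le\mu$. Hence $\eta_{k-1},\eta_k\le\pi/6$. By (2.1) and (3.6),

$$\|G_k-G_{k-1}\|\le\ell_{k-1}/\lambda+2\sqrt{2\varepsilon_{k-1}/\lambda}\le\gamma .$$

So $\langle G_k,G_{k-1}\rangle\ge0$, and Lemma 3.2(a) applies. □

**Theorem 4.2** *If $f$ is bounded below and $\varepsilon_k\to0$, then every SVFR run satisfies $\liminf\|g_k\|=0$.*

**Proof.** Otherwise there are $\gamma>0$ and $N$ such that $\|G_k\|\ge\gamma$ and $\varepsilon_k\le\mu^2$ for all $k\ge N$. Lemma 4.1 gives $z_k\ge\min\{z_{k-1},\mu\}$ for $k>N$, and so $z_k\ge\min\{z_N,\mu\}$. By (3.4), $m_k$ is bounded away from zero. Then (3.7) gives $F_k\to-\infty$, a contradiction. □

The proof of the next theorem examines upcrossings of a band of function values, as is customary for gradient methods with errors [2]. It also uses a weighted form of the classical bound on the length of a bounded curve by its total curvature [3].

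**Theorem 4.3** *Let Assumption A hold. For each $\Delta>0$ there is $\omega_0>0$, depending only on $\Delta$, $f$ and the parameters, such that every SVFR run with $\limsup k\varepsilon_k<\omega_0$ satisfies $\limsup F_k\le f^*+2\Delta$. In particular, $k\varepsilon_k\to0$ implies*

$$F(x^k)\to f^*,\qquad g(x^k)\to0,\qquad\operatorname{dist}(x^k,X^*)\to0 .$$

**Proof.** Take $x^*$ and $D$ from Proposition 2.1, put $\gamma=\Delta/(2D)$, and take $\mu$ from Lemma 4.1. Below, $C$ denotes constants depending only on $\Delta$, $D$ and the parameters. Suppose that $\limsup k\varepsilon_k<\omega_0$ and $\limsup F_k>f^*+2\Delta$.

By Theorem 4.2 and Proposition 2.1, $F_k<f^*+\Delta$ infinitely often. Also $F_{k+1}\le F_k+2\varepsilon_k$ and $\varepsilon_k\to0$. Hence there are arbitrarily large $N$, and $J\ge N$, such that

$$F_N\le f^*+\tfrac32\Delta,\qquad f^*+\Delta\le F_k\le f^*+2\Delta\ \ (N\le k\le J),\qquad f^*+2\Delta<F_{J+1}\le f^*+3\Delta .$$

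For large $N$ and $N\le k\le J+1$ we have

$$\|x^k-x^*\|\le D,\qquad\|G_k\|\ge\gamma,\qquad\varepsilon_k\le\min\{\mu^2,\omega_0/k\}.$$

Since $F_{J+1}>F_J$, (3.8) gives $m_J\le C_3\sqrt{\omega_0/J}$. For large $N$ it follows that $\eta_J\le\pi/6$ and

$$z_J\le2m_J\le2C_3\sqrt{\omega_0/J}\le\mu .$$

Apply Lemma 4.1 successively for $k=J,J-1,\dots,N+1$. This gives $z_k\le z_J$ for $N\le k\le J$, and

$$\sin\eta_k\le\frac{z_J}\gamma\le C\sqrt{\frac{\omega_0}J},\qquad\sum_{k=N+1}^J|t_k|^3\le\frac{2z_J}\gamma\le C\sqrt{\frac{\omega_0}J}.$$

By (3.5) and Hölder's inequality,

$$\begin{aligned}
\sum_{k=N+1}^J\frac{\|u_k-u_{k-1}\|}{\sqrt k}&\le C\sqrt{\frac{\omega_0}J}\sum_{k=1}^Jk^{-1/2}+2\Big(\sum_{k=N+1}^J|t_k|^3\Big)^{1/3}\Big(\sum_{k=1}^Jk^{-3/4}\Big)^{2/3}\\
&\le C\big(\omega_0^{1/2}+\omega_0^{1/6}\big).
\end{aligned}\tag{4.1}$$

The powers of $J$ cancel in both terms.

Put $y_k=x^k-x^*$, so that $\ell_k=\langle y_{k+1}-y_k,u_k\rangle$. Summation by parts gives

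$$\begin{aligned}
\sum_{k=N}^J\frac{\ell_k}{\sqrt k}&=\frac{\langle y_{J+1},u_J\rangle}{\sqrt J}-\frac{\langle y_N,u_N\rangle}{\sqrt N}-\sum_{k=N+1}^J\Big\langle y_k,\frac{u_k}{\sqrt k}-\frac{u_{k-1}}{\sqrt{k-1}}\Big\rangle\\
&\le D\Big(\frac2{\sqrt N}+\sum_{k=N+1}^J\frac{\|u_k-u_{k-1}\|}{\sqrt k}\Big).
\end{aligned}$$

Combining this with (3.8) and (4.1), we obtain

$$\frac\Delta2\le F_{J+1}-F_N\le C_3\sqrt{\omega_0}\sum_{k=N}^J\frac{\ell_k}{\sqrt k}\le C\big(\omega_0^{1/2}+\omega_0^{2/3}+\omega_0\big).$$

This is impossible if $\omega_0$ is small enough. □

The positive results for the other two rules use standard arguments. For MFR, the argument is the usual one for Fletcher-Reeves methods [1, 15].

**Proposition 4.4** *Under Assumption A, $F_k\to f^*$ for every SD run with $\varepsilon_k\to0$ and every MFR run with $\sum\varepsilon_k<\infty$.*

**Proof.** For SD, $m_k=\|G_k\|$. Fix $\Delta>0$. For large $k$, Proposition 2.1 and (3.7) show that $F_k\ge f^*+\Delta$ forces a decrease by a fixed positive amount. In the other case $F_{k+1}\le f^*+\Delta+2\varepsilon_k$. Hence $\limsup F_k\le f^*+\Delta$.

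For MFR, (3.7) shows that $F_k$ converges and that $\sum m_k^2<\infty$. If the limit exceeded $f^*$, then $\|G_k\|\ge\gamma>0$ for all large $k$. By (3.4), $m_k^{-2}\le m_{k-1}^{-2}+\gamma^{-2}$ for those $k$. So $m_k^{-2}=O(k)$ and $\sum m_k^2=\infty$, a contradiction. □

## 5 Necessity of the Conditions

A single function serves for all the counterexamples, and the parameters are arbitrary. Identify $R^2$ with the complex plane and let

$$f(x)=\tfrac12\max\{|x|-1,0\}^2.\tag{5.1}$$

Then $X^*$ is the closed unit disk and $F=f/(1+\lambda)$. The gradient $g(x)$ vanishes on the disk. Elsewhere it points radially outward and has norm $(|x|-1)/(1+\lambda)$. Put

$$\zeta_k=\sqrt{\frac{\varepsilon_k}{\lambda(1+\lambda)}} .$$

Call $G$ an *admissible answer* at $(x,\varepsilon_k)$ if $\|G-g(x)\|\le\zeta_k$. The objective in (1.2) now has a $(1+1/\lambda)$-Lipschitz gradient. So an admissible answer gives a point $p^a=x-\lambda G$ with $F^a-F\le\varepsilon_k/2$.

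We prescribe $G_k$ as a function of the trial point and the earlier part of the run. At a trial point where the prescription is undefined or inadmissible, the exact gradient is returned. We will check that this never happens at an accepted point. No pair $(x,\varepsilon_k)$ occurs in two different trials, so the answers define a legitimate map $p^a(x,\varepsilon)$.

By (3.6) and (3.9), there are constants $0<a\le1\le b$, depending only on the parameters, such that for any admissible answers

$$\ell_k\le b\max\{m_k,\zeta_k\},\qquad\text{and}\qquad\ell_k\ge a\zeta_k\ \text{ if }\ \|G_k\|\ge\zeta_k/4.\tag{5.2}$$

**Proposition 5.1** *If $\inf\varepsilon_k>0$, each of the three rules has a run on (5.1) with $\inf\|g_k\|>0$.*

**Proof.** Let $\zeta=\inf\zeta_k$, and choose $x^0$ with $0<\|g_0\|\le\zeta/4$. Put $G_k=4^{-k}\nu$ with $\nu>0$. By (3.5), or directly for SD, $\|d^k\|\le(3/8)^k\nu$. Hence $|x^k-x^0|\le2\nu$. For small $\nu$, all these answers are admissible and $\|g_k\|\ge\|g_0\|/2$. □

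From now on $\varepsilon_k\to0$. Write $x^k=r_ke^{i\varphi_k}$. Call iteration $k$ *oriented* if $u_k=ie^{i\eta_k}w_k$. By Lemma 3.1, this holds whenever $Q_k>0$ and $v_k$ is a positive multiple of $iw_k$. If iteration $k$ is oriented and $w_k=e^{i(\varphi_k-\chi)}$, then

$$x^{k+1}=e^{i\varphi_k}\big(r_k+\ell_k\sin(\chi-\eta_k)+i\ell_k\cos(\chi-\eta_k)\big).\tag{5.3}$$

If, moreover, $w_{k+1}=e^{i\delta}w_k$ with $|\delta|<\pi/2$ and $|\delta-\eta_k|<\pi/2$, then iteration $k+1$ is oriented and

$$t_{k+1}=\sin(\delta-\eta_k),\qquad c_{k+1}=\cos\delta.\tag{5.4}$$

For the next three lemmas, consider SVFR and assume $\limsup k\varepsilon_k>0$. Then $\sum\zeta_k=\infty$, because $\sum_{j\le k}\zeta_j\ge k\zeta_k$.

The sets $I_j=\{k:2^{-j}\le\zeta_k<2^{1-j}\}$ are intervals of integers, and $\limsup4^{-j}|I_j|>0$. Indeed, otherwise $k=o(4^j)$ for $k\in I_j$, which would give $k\zeta_k^2\to0$. We can therefore fix $\tau>0$ for which there are *windows* $(N,\zeta)$, with $N$ arbitrarily large and $\zeta$ arbitrarily small, such that

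$$\zeta\le\zeta_k\le2\zeta\qquad\text{for }N\le k\le N+T,\quad T=\lfloor\tau/\zeta^2\rfloor .$$

Put $\kappa=\min\{a/2,1/8\}$. Decreasing $\tau$ if necessary, assume $\tau\le\kappa/(400b^3)$, and set

$$h=a\tau/128,\qquad\mathcal A=\{x:1-2h\le|x|\le1-h\}.$$

The first lemma produces the climb.

**Lemma 5.2** *Let $(N,\zeta)$ be a window with $\zeta$ sufficiently small, and let $\chi\in[\zeta/4,\zeta/2]$. Suppose that iteration $N$ is oriented, $1-3h\le r_N<1$ and $\eta_N\le\kappa\zeta/2$. Prescribe*

$$G_k=\big(\|g_k\|+\zeta/2\big)e^{i(\varphi_k-\chi)},\qquad N\le k\le N+T.\tag{5.5}$$

*Then these answers are admissible and $r_{N+T}\ge1+h$.*

**Proof.** We show by induction that iteration $k$ is oriented and that

$$\eta_k\le\frac{\kappa\zeta}2+192b^3(k-N)\zeta^3,\qquad\frac a{16}(k-N)\zeta^2\le r_k-r_N\le5b^2(k-N)\zeta^2 .$$

By the choice of $\tau$, these bounds imply $\eta_k\le\kappa\zeta$ and $1/2\le r_k\le3/2$. Then $\|g_k\|\le1/2$, so $\|G_k-g_k\|\le\zeta/2+\chi/2\le\zeta$ and (5.5) is admissible. Also $m_k\le\eta_k\le\zeta$, and (5.2) gives $a\zeta\le\ell_k\le2b\zeta$.

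Suppose the assertions hold at $k<N+T$. The angle $\psi=\chi-\eta_k$ lies in $[\zeta/8,\zeta/2]$. By (5.3),

$$\frac{a\zeta^2}{16}\le\ell_k\sin\psi\le r_{k+1}-r_k\le\ell_k\psi+\frac{\ell_k^2}{2r_k}\le5b^2\zeta^2 .$$

This proves the bounds on $r_{k+1}$, and shows that $\|G_{k+1}\|\ge\|G_k\|$.

Let $\delta=\varphi_{k+1}-\varphi_k$, so that $w_{k+1}=e^{i\delta}w_k$. By (5.3), $\tan\delta=\ell_k\cos\psi/(r_k+\ell_k\sin\psi)$. For small $\zeta$ this gives $\ell_k/2\le\delta\le2\ell_k$, and so

$$\eta_k\le a\zeta/2\le\delta\le4b\zeta\le1/2 .$$

Thus iteration $k+1$ is oriented, and (5.4) gives $0\le t_{k+1}\le\delta$. By (3.3),

$$\tan\eta_{k+1}=\frac{m_k/\|G_{k+1}\|+t_{k+1}(1-\cos\delta)}{\cos\delta\,\cos(\delta-\eta_k)}\le\Big(\eta_k+\frac{\delta^3}2\Big)(1+2\delta^2)\le\eta_k+3\delta^3 .$$

Since $3\delta^3\le192b^3\zeta^3$, the induction is complete. Finally, $T\zeta^2\ge\tau/2$ for small $\zeta$, so $r_{N+T}-r_N\ge a\tau/32=4h$. □

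The second lemma shows that the run can wait inside the disk for a window and then start a climb.

**Lemma 5.3** *Suppose that $x^K\in\mathcal A$ and $b\zeta_K\le h/2$. Let $(N,\zeta)$ be a window with $N\ge K+4$. There are admissible answers $G_{K+1},\dots,G_N$ for which the conditions of Lemma 5.2 on iteration $N$, including (5.5), hold with some $\chi\in[\zeta/4,\zeta/2]$.*

**Proof.** Since $g_K=0$, we have $m_K\le\zeta_K$, and so $\ell_K\le h/2$. We take $\|G_k\|=\nu$ for $K<k<N$, where $\nu>0$ is small. By (3.5),

$$\sum_{k=K+1}^{N-1}\|d^k\|=O(\nu),$$

uniformly in the directions of these answers and in the outcomes of the line searches. For small $\nu$, the points $x^{K+1},\dots,x^N$ therefore satisfy $1-3h\le|x|<1$, and the answers are admissible.

Choose $w_k=1$ for $K<k<N-3$. Put $w=e^{i(\varphi_{N-3}-3\zeta/8)}$, and choose

$$w_{N-3}=ie^{i\pi/4}w,\qquad w_{N-2}=-e^{i\pi/4}w,\qquad w_{N-1}=-w,\qquad G_N=\tfrac\zeta2\,w .$$

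We apply Lemma 3.1 three times.

At $N-2$ the cosine factor vanishes. Hence $u_{N-2}=e^{i\pi/4}w$ and $m_{N-2}=\nu$.

At $N-1$ we have $c_{N-1}=-t_{N-1}=1/\sqrt2$ and $v_{N-1}=iw/\sqrt2$. Hence $\tan\eta_{N-1}=3+\sqrt2$ and $u_{N-1}=(\sin\eta_{N-1}+i\cos\eta_{N-1})w$.

At $N$ we have $c_N=1$, $t_N=\sin\eta_{N-1}>0$ and $v_N=iw\cos\eta_{N-1}$. Hence iteration $N$ is oriented and $\tan\eta_N=2(3+\sqrt2)\nu/\zeta$.

Finally, $G_N$ is admissible and has the form (5.5) with $\chi=3\zeta/8+O(\nu)$. All the conditions hold when $\nu$ is small. □

The third lemma brings the run back.

**Lemma 5.4** *Suppose that, for all large $k$,*

$$G_k=\begin{cases}g_k+\zeta_kx^k/|x^k|,&|x^k|>1-h,\\ \zeta_k,&|x^k|\le1-h.\end{cases}\tag{5.6}$$

*If $F_k\to0$, then $x^k\in\mathcal A$ for infinitely many $k$.*

**Proof.** Suppose not. We have $G_k\to0$, and hence $\ell_k\to0$. So either $r_k<1-2h$ for all large $k$, or $r_k>1-h$ for all large $k$. In both cases the angle between consecutive $G_k$ tends to zero.

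If $\eta_k\le\pi/6$ for all large $k$, then Lemma 3.2(a) makes the positive sequence $z_k$ eventually nondecreasing. This contradicts $z_k\le\|G_k\|\to0$. Thus $\eta_k>\pi/6$ for arbitrarily large $k$. Since $2\tan(\pi/6-\delta)>\tan(\pi/6)$ for small $\delta$, Lemma 3.2(b) shows that $\eta_k>\pi/6$ for all large $k$. That is, $\langle u_k,w_k\rangle<-1/2$.

By (5.2), $\sum\ell_k=\infty$. In the first case $w_k=1$, and so $\operatorname{Re}x^k\to-\infty$. In the second case $r_{k+1}^2\le r_k^2-r_k\ell_k+\ell_k^2\le r_k^2-\ell_k/4$ for large $k$. Both are impossible. □

**Theorem 5.5** *If $\varepsilon_k\to0$ and $\limsup k\varepsilon_k>0$, then from every starting point there is an SVFR run on (5.1) with*

$$0=\liminf F_k<\limsup F_k .$$

**Proof.** Use the answers (5.6), which are always admissible, until the run reaches $\mathcal A$ at an index $K$ with $b\zeta_K\le h/2$. Choose a sufficiently late window and apply Lemmas 5.3 and 5.2. This produces an iterate with $F_k\ge h^2/(2+2\lambda)$. Then return to (5.6) and repeat.

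If infinitely many cycles are completed, then $\limsup F_k>0$. Otherwise (5.6) is used from some index on and $\mathcal A$ is visited only finitely often. Lemma 5.4 then gives the same conclusion. The lower limit is zero by Theorem 4.2. □

For MFR the recursion (3.3) has no additive turning term, so the angle $\eta_k$ can be kept as small as we please for any finite number of iterations.

**Theorem 5.6** *If $\varepsilon_k\to0$ and $\sum\varepsilon_k=\infty$, then there is an MFR run on (5.1) with $\limsup F_k>0$.*

**Proof.** Put $E=4b$. Start at $x^0=0.7$ and use $G_k=4^{-k}\nu$ with small $\nu$, as in Proposition 5.1. In this way we reach an index $K$ with $2/3\le r_K\le3/4$ and $\zeta_K$ as small as we wish. How small it must be depends only on $b$. It suffices to continue the run from any such $K$ so that it reaches radius $1+1/(4E)$ and returns to a radius in $[2/3,3/4]$.

Since $\sum\zeta_k^2=\infty$, we can choose $M$ with $a^2\sum_{k=K+2}^{M-1}\zeta_k^2>3$. Take a new small $\nu>0$ with $2^{M-K}\nu\le\zeta_M^2$, and put

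$$G_{K+1}=-i\nu e^{i\varphi_{K+1}} .$$

Since $\ell_K\le b\zeta_K$, the point $x^{K+1}$ is inside the disk and this answer is admissible. By Lemma 3.1,

$$m_{K+1}\le\nu,\qquad\|d^{K+1}\|=O(\nu),\qquad u_{K+1}=ie^{i\varphi_{K+1}}+O(\nu).$$

For $k\ge K+2$ prescribe

$$G_k=\big(\|g_k\|+\zeta_k/2\big)e^{i(\varphi_k-\chi_k)},\qquad\chi_k=\pm E\zeta_k .$$

Use the plus sign until $r_k$ first reaches $1+1/(4E)$. From that index on use the minus sign, and end the cycle when $r_k\le3/4$. These answers are admissible while $1/2\le r_k\le1+1/(2E)$.

We claim that, for $K+2\le k\le M$ within the cycle, the radius is in this range, iteration $k$ is oriented, and $z_k\le2^{k-K-1}\nu$.

Whenever $u_{k-1}$ is within angle $\pi/6$ of $iw_k$, iteration $k$ is oriented and (3.3) gives $z_k\le2m_{k-1}$. For small $\nu$ this proves the claim at $k=K+2$.

Suppose the claim holds at $k$. Then $m_k\le z_k\le\zeta_k^2/2$ and $\eta_k\le2z_k/\zeta_k\le\zeta_k$. By (5.2), $a\zeta_k\le\ell_k\le b\zeta_k$. By (5.3),

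$$r_{k+1}^2-r_k^2=2r_k\ell_k\sin(\chi_k-\eta_k)+\ell_k^2 .$$

With the plus sign this is at least $\ell_k^2$. With the minus sign, $\sin(\chi_k-\eta_k)\le-E\zeta_k/2\le-2\ell_k$, so it is at most $-\ell_k^2$. The steps have length at most $b\zeta_K$, so the radius stays in the required range. The angle between $u_k$ and $iw_{k+1}$ is $O(\zeta_K)$, hence at most $\pi/6$. Therefore iteration $k+1$ is oriented and $z_{k+1}\le2m_k\le2z_k$. This proves the claim.

During the cycle, $r_k^2$ first increases and then decreases, by at least $a^2\zeta_k^2$ per step. Its total variation is at most $2(9/8)^2<3$. So the cycle ends by index $M$, at a radius in $[2/3,3/4]$. □

Sections 4 and 5 together give the characterization.

**Theorem 5.7** *Fix the parameters and a strictly decreasing positive sequence $\{\varepsilon_k\}$. Consider all runs of Algorithm 1, in all dimensions, on finite convex functions satisfying Assumption A, with arbitrary approximate proximal points within tolerance.*

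1. *Every SVFR run has $\liminf\|g_k\|=0$ if and only if $\varepsilon_k\to0$.*
2. *Every SVFR run has $F_k\to f^*$ if and only if $k\varepsilon_k\to0$.*
3. *Every MFR run has $F_k\to f^*$ if and only if $\sum\varepsilon_k<\infty$.*
4. *Every SD run has $F_k\to f^*$ if and only if $\varepsilon_k\to0$.*

*Whenever one of the conditions fails, there is a counterexample on the function (5.1).*

**Proof.** Sufficiency is given by Theorems 4.2 and 4.3 and Proposition 4.4. Necessity is given by Proposition 5.1 and Theorems 5.5 and 5.6. □

## 6 Concluding remarks

For problems with a nonempty bounded solution set, the algorithm of [8] needs no modification to converge in value under tolerances $o(1/k)$, and no other decreasing tolerances give this guarantee. The two changes that turn MFR into SVFR enlarge the safe tolerances from the summable sequences to exactly the sequences that are $o(1/k)$.

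The positive results concern values, gradients and distance to the solution set. We do not claim that the iterates converge to a single point. The counterexamples use specially chosen errors and a solution set with interior points. A particular inner solver, or a strongly convex objective, may permit larger tolerances, and we have not determined the exact conditions in those cases.
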